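\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sup}{\mathcal{S}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\finish}{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Minimal Solutions of Quasi-Monotone Two-Point Boundary Value Problems Ordered by Polyhedral Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study forward--backward systems of ODEs which are quasi-monotone with respect to a pair of proper cones. For the coordinatewise order, Bociu, Nguyen and Roy proved that a minimal solution exists whenever the family of supersolutions is nonempty and uniformly bounded below. We extend this theorem to all polyhedral cones, where two supersolutions need not have a pointwise minimum. A pointwise lower bound suffices, and continuous monotone boundary conditions are allowed. Conversely, if both unknowns are ordered by the same facially exposed or semialgebraic cone, then the theorem holds only when that cone is polyhedral. For arbitrary proper cones the conclusion is recovered if the lower bound persists whenever the data are lowered.

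\medskip
\n{\footnotesize {\bf AMS Mathematics Subject Classification.} 34B15, 34C12, 47H07, 52A20}
\end{abstract}

\section{Introduction}

This paper is concerned with the forward--backward system
\begin{equation}\label{ode}
\begin{cases}
\dot x~=~f(t,x,y),\\[1mm]
\dot y~=~g(t,x,y),
\end{cases}
\qquad \text{a.e. } t\in[0,T],
\end{equation}
subject to
\begin{equation}\label{bc}
x(0)~=~\varphi(x,y),\qquad\qquad y(T)~=~\psi(x,y).
\end{equation}
A solution is an absolutely continuous map $z=(x,y):[0,T]\to\R^{N_1}\times\R^{N_2}$ satisfying \eqref{ode}--\eqref{bc}. We use the Euclidean norm on each factor, put $|z|=\max\{|x|,|y|\}$, and denote by $\X$ the space of continuous maps $z$ with the supremum norm $\|\cdot\|$. The functions $\varphi:\X\to\R^{N_1}$ and $\psi:\X\to\R^{N_2}$ may depend on the whole trajectory. Thus \eqref{bc} covers fixed data $x(0)=\bar x$, $y(T)=\bar y$, as well as the terminal condition $y(T)=\Psi(x(T))$ of optimal control and mean field games. Our regularity hypothesis is of Carath\'eodory type.

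\begin{itemize}
\item[{\bf (A).}] The maps $f,g$ are measurable in $t$ and continuous in $z$. For each $M>0$ there is $\mu_M\in L^1(0,T)$ such that $|f(t,z)|,|g(t,z)|\le\mu_M(t)$ when $|z|\le M$. The maps $\varphi,\psi$ are continuous.
\end{itemize}

A cone $K\subset\R^N$ is {\it proper} if it is closed and convex, contains no line, and has nonempty interior. It is {\it polyhedral} if it is a finite intersection of closed half-spaces. We write $v\preceq w$ for $w-v\in K$, and $K^*$ for the dual cone. Order intervals of a proper cone are bounded. Fix proper cones $K_1\subset\R^{N_1}$ and $K_2\subset\R^{N_2}$. Pairs $z=(x,y)$ are ordered by $K_1\times K_2$, and functions are compared pointwise. Quasi-monotonicity is understood in the sense of Volkmann \cite{V}.

\begin{itemize}
\item[{\bf (M).}] The maps $\varphi,\psi$ are nondecreasing. For all $t$ and all $z=(x,y)\preceq\tilde z=(\tilde x,\tilde y)$,
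\begin{itemize}
\item[{\bf (M$_f$).}] $\ell\cdot f(t,z)\le\ell\cdot f(t,\tilde z)$ whenever $\ell\in K_1^*$ and $\ell\cdot x=\ell\cdot\tilde x$;
\item[{\bf (M$_g$).}] $\ell\cdot g(t,z)\ge\ell\cdot g(t,\tilde z)$ whenever $\ell\in K_2^*$ and $\ell\cdot y=\ell\cdot\tilde y$.
\end{itemize}
\end{itemize}
When $K_1,K_2$ are the nonnegative orthants, the last two conditions say that each component of $(f,-g)$ is nondecreasing in all the other components of $z$.

\begin{definition}[Minimal Solution]
A solution $z^*$ of \eqref{ode}--\eqref{bc} is minimal if $z^*\preceq z$ for every solution $z$.
\end{definition}

\begin{definition}[Supersolution]
An absolutely continuous $z=(x,y)$ is a supersolution if
\[
\dot x\succeq f(t,z),\quad \dot y\preceq g(t,z)\quad\text{a.e.},\qquad x(0)\succeq\varphi(z),\quad y(T)\succeq\psi(z).
\]
Subsolutions are defined by the opposite inequalities. The set of supersolutions is denoted by $\Sup$.
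\end{definition}

Extremal solutions have a well developed theory in the coordinatewise order. Biles and Schechter \cite{BS} solved the initial value problem for discontinuous quasi-monotone systems, and Cid \cite{C} used Tarski's theorem to obtain extremal solutions of boundary value problems for functional systems. Herzog and Lemmert \cite{HL2} found extremal solutions of second order systems between a lower and an upper function. In mean field games, Tarski's theorem gives minimal and maximal equilibria of submodular games \cite{DFFN}. Lions and Seeger \cite{LS} applied it to transport systems whose characteristics have the form \eqref{ode}. Several of these works admit discontinuous nonlinearities, which are not considered here.

Our starting point is the theorem of Bociu, Nguyen and Roy \cite[Theorem 2.2]{BNR}, which requires neither a subsolution nor a growth condition. It treats orthants, fixed boundary data and locally bounded $f,g$. It states that if $\Sup$ is nonempty and uniformly bounded below, then its pointwise infimum is the minimal solution. The proof begins by showing that the pointwise minimum of two supersolutions belongs to $\Sup$.

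This step, like Tarski's theorem, needs a lattice, and a proper cone defines a lattice only if it is linearly isomorphic to an orthant. Many natural orders are excluded. Stochastic dominance on the four-point space $\{0,1\}^2$ is given by a cone over a square. Two symmetric matrices have an infimum in the semidefinite order only if they are comparable \cite{Ka}, and otherwise their maximal lower bounds form an unbounded set \cite{St}. For general cones, invariance arguments still produce solutions of boundary value problems, as in \cite{HL1}. We ask whether a lower bound on $\Sup$ still produces a {\it minimal} solution. The answer depends on polyhedrality, a property which also plays a role in the continuous extension of order-preserving maps \cite{BNS}.

\medskip
\n{\bf Summary of Main Results.}
In Section 2 we assume (A), (M), and that the supersolutions lying below one given supersolution are bounded below at each time. Theorem \ref{main} shows that a solution then exists for any proper cones. If $K_1,K_2$ are polyhedral, it shows that $\Sup$ has a least element, which is the minimal solution. Under linear growth, a bound at a single time is enough. This contains \cite[Theorem 2.2]{BNR}, and weakens its hypotheses even for orthants. In place of a pointwise minimum we solve a penalized problem, whose added drift pushes trajectories up towards a maximal lower bound of two given supersolutions. Theorem \ref{robust} treats non-polyhedral cones under stronger lower bounds.

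In Section 3 we take any non-polyhedral proper cone $K$ which either has only exposed faces or has finitely many facets. For $K_1=K_2=K$ we construct a continuous system with linear growth and zero boundary data, for which $\Sup$ is nonempty and uniformly bounded below but no minimal solution exists (Theorem \ref{counter}). Hence, among facially exposed cones and among semialgebraic cones, the theorem of \cite{BNR} holds exactly for the polyhedral ones.

\section{Existence of minimal solutions}

Fix $e=(e_1,e_2)$, with $e_i$ in the interior of $K_i$ and scaled so that
\begin{equation}\label{unit}
v~\preceq~|v|\,e_i\qquad\text{for all } v\in\R^{N_i}.
\end{equation}
We write $s_+=\max\{s,0\}$. The main theorem rests on three lemmas. The first is a forward--backward form of the classical invariance argument of Nagumo (see \cite{Au}).

\begin{lemma}\label{tube}
Assume {\bf (A)}. For $i=1,2$, consider a finite intersection
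\[
Q_i(t)~=~\bigcap_j\big(c_{ij}(t)+\Omega_{ij}\big),
\]
where the sets $\Omega_{ij}\subset\R^{N_i}$ are closed and convex and the curves $c_{ij}$ are absolutely continuous. Suppose that all $Q_i(t)$ have nonempty interior and lie in a fixed ball. Put $Q=Q_1\times Q_2$ and assume:
\begin{itemize}
\item[(i)] For a.e.\ $t$, every $z=(x,y)\in Q(t)$ and every $j$,
\begin{equation}\label{tangent}
\nu\cdot\big(f(t,z)-\dot c_{1j}(t)\big)~\le~0,\qquad
\nu'\cdot\big(g(t,z)-\dot c_{2j}(t)\big)~\ge~0,
\end{equation}
for all outer normals $\nu$ to $c_{1j}(t)+\Omega_{1j}$ at $x$ and $\nu'$ to $c_{2j}(t)+\Omega_{2j}$ at $y$.
\item[(ii)] If $z\in\X$ and $z(t)\in Q(t)$ for all $t$, then $\varphi(z)\in Q_1(0)$ and $\psi(z)\in Q_2(T)$.
\end{itemize}
Then \eqref{ode}--\eqref{bc} has a solution with $z(t)\in Q(t)$ for all $t$.
\end{lemma}

\n{\bf Proof. 1.} Given $t_0$, choose a closed ball, of center $q$ and radius $\eta>0$, contained in $Q_i(s)$ for all $s$ near $t_0$. For $s,t$ near $t_0$ let $h_j=c_{ij}(s)-c_{ij}(t)$ and $\delta=\max_j|h_j|$. If $\delta>0$ and $v\in Q_i(t)$, then
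\[
\frac{\eta v+\delta q}{\eta+\delta}~=~\frac{\eta}{\eta+\delta}(v+h_j)+\frac{\delta}{\eta+\delta}\Big(q-\frac\eta\delta h_j\Big)~\in~c_{ij}(s)+\Omega_{ij}
\]
for every $j$. So the Hausdorff distance between $Q_i(s)$ and $Q_i(t)$ is at most a constant times $\delta$. It follows that the nearest point projection $P_i(t,v)$ of $v$ on $Q_i(t)$ is jointly continuous. It also follows that ${\rm dist}(v(t),Q_i(t))$ is absolutely continuous whenever $v(\cdot)$ is.

\medskip
\n{\bf 2.} For $z\in\X$ put $\hat z(t)=\big(P_1(t,x(t)),P_2(t,y(t))\big)$, and send $z$ to the function
\[
t~\mapsto~\Big(\varphi(\hat z)+\int_0^tf(s,\hat z(s))\,ds,~~\psi(\hat z)-\int_t^Tg(s,\hat z(s))\,ds\Big).
\]
By (A) and (ii), this is a continuous map of $\X$ into a bounded equicontinuous set. Schauder's theorem gives a fixed point $z$. It remains to prove that $z=\hat z$.

Let $d(t)=|x(t)-\hat x(t)|$, so that $d(0)=0$. Fix a time $t\in(0,T)$ at which (i) holds, all the functions involved are differentiable, and $\dot x=f(t,\hat z)$. The vector $\nu=x(t)-\hat x(t)$ is normal to $Q_1(t)$ at $\hat x(t)$. Since $Q_1(t)$ has nonempty interior, $\nu=\sum_j\nu_j$ with $\nu_j$ normal to $c_{1j}(t)+\Omega_{1j}$ at $\hat x(t)$ \cite[Corollary 23.8.1]{R}. The point $\hat x(s)-c_{1j}(s)+c_{1j}(t)$ belongs to that set, so
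\[
d(t)\,d(s)~\ge~\nu\cdot\big(x(s)-\hat x(s)\big)~\ge~\nu\cdot\big(x(s)-\hat x(t)\big)-\sum_j\nu_j\cdot\big(c_{1j}(s)-c_{1j}(t)\big).
\]
Equality holds at $s=t$. Comparing derivatives there gives
\[
d(t)\,\dot d(t)~=~\sum_j\nu_j\cdot\big(f(t,\hat z(t))-\dot c_{1j}(t)\big)~\le~0,
\]
and thus $d\equiv0$. The same computation shows that $|y-\hat y|^2$ is nondecreasing. It vanishes at $T$, so $y=\hat y$.
\finish

Supersolutions provide such constraints. Let $\tilde z\in\Sup$ and $z\preceq\tilde z(t)$. The outer normals to $\tilde x(t)-K_1$ at $x$ are the vectors $\ell\in K_1^*$ with $\ell\cdot x=\ell\cdot\tilde x(t)$. The outer normals $\ell'$ to $\tilde y(t)-K_2$ at $y$ are described in the same way. By (M), for a.e.\ $t$,
\begin{equation}\label{barrier}
\ell\cdot f(t,z)~\le~\ell\cdot f(t,\tilde z)~\le~\ell\cdot\dot{\tilde x},\qquad
\ell'\cdot g(t,z)~\ge~\ell'\cdot g(t,\tilde z)~\ge~\ell'\cdot\dot{\tilde y},
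\end{equation}
which is \eqref{tangent}. Likewise, if $\tilde z$ is a subsolution and $z\succeq\tilde z(t)$, then \eqref{tangent} holds for the sets $\tilde x(t)+K_1$ and $\tilde y(t)+K_2$.

Polyhedrality enters only through the next lemma.

\begin{lemma}\label{lift}
Let $K\subset\R^N$ be a proper polyhedral cone. There are a constant $C$ and a continuous map $J:(\R^N)^3\to\R^N$ such that, whenever $v\preceq a$ and $v\preceq b$,
\[
v~\preceq~J(a,b,v)~\preceq~a,b,\qquad\qquad |J(a,b,v)|~\le~C\max\{|a|,|b|\}.
\]
\end{lemma}

\n{\bf Proof.} Let $K$ be defined by finitely many inequalities $\ell_i\cdot v\ge0$, and generated by nonzero vectors $k_1,\dots,k_m$. The common lower bounds of $a,b$ form the polyhedron
\[
L~=~\{v:~\ell_i\cdot v\le c_i\text{ for all }i\},\qquad c_i~\doteq~\min\{\ell_i\cdot a,\ \ell_i\cdot b\}.
\]
Define
\[
\sigma_j(v)~\doteq~\min\Big\{\frac{c_i-\ell_i\cdot v}{\ell_i\cdot k_j}:~\ell_i\cdot k_j>0\Big\}.
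\]
This function is continuous in $(a,b,v)$ and nonincreasing in $v$. For $v\in L$ it is the largest $s\ge0$ with $v+sk_j\in L$. Put
\[
v_0=v,\qquad v_j=v_{j-1}+\sigma_j(v_{j-1})k_j,\qquad J(a,b,v)=v_m.
\]
If $v\in L$, then $v_0\preceq\dots\preceq v_m$ all lie in $L$, and $0\le\sigma_j(v_m)\le\sigma_j(v_j)=0$. If $v_m+\sum_js_jk_j\in L$ with $s_j\ge0$, then each $v_m+s_jk_j$ lies in $L$, so each $s_j$ vanishes. Thus $v_m$ is a maximal element of $L$.

The polyhedron $L$ contains no line and has recession cone $-K$. Hence $L=\Pi-K$, where $\Pi$ is the convex hull of its vertices \cite[Theorem 18.5]{R}. By maximality, $v_m\in\Pi$. Each vertex solves $N$ independent equations $\ell_i\cdot v=c_i$. Only finitely many coefficient matrices occur, which gives the bound.
\finish

We now obtain a substitute for the pointwise minimum.

\begin{lemma}\label{meet}
Assume {\bf (A)} and {\bf (M)}, and let $z^1,z^2\in\Sup$. Suppose either that $K_1,K_2$ are polyhedral or that $z^1=z^2$. There is a constant $C$, depending only on the cones, with the following property. For every $R>C\max\{\|z^1\|,\|z^2\|\}$ there exists $z\in\Sup$ such that
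\begin{itemize}
\item[(i)] $z\preceq z^1$, $z\preceq z^2$ and $\|z\|\le2R$;
\item[(ii)] \eqref{ode} holds at a.e.\ time where $|z(t)|\le R$;
\item[(iii)] \eqref{bc} holds if $|\varphi(z)|\le R$ and $|\psi(z)|\le R$.
\end{itemize}
\end{lemma}

\n{\bf Proof.} Let $L_1(t)$ be the set of common lower bounds of $x^1(t),x^2(t)$. In the polyhedral case put $J_1(t,v)=J(x^1(t),x^2(t),v)$. If $z^1=z^2$, put $J_1(t,v)=x^1(t)$. Define $L_2,J_2$ similarly from $y^1,y^2$. In both cases, for a suitable $C$,
\begin{equation}\label{Ji}
v~\preceq~J_i(t,v)~\in~L_i(t),\qquad |J_i(t,v)|~\le~R\qquad\text{for all }v\in L_i(t).
\end{equation}
The set $Q_i(t)\doteq L_i(t)\cap\{|v|\le2R\}$ is the intersection of a ball and two translates of $-K_i$. Its interior contains $J_i(t,v)-\delta e_i$ for $v\in L_i(t)$ and small $\delta>0$. Introduce
\[
U_i(t,v)~\doteq~\chi(v)\big(J_i(t,v)-v\big),\qquad \chi(v)~\doteq~\min\{1,(|v|/R-1)_+\},
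\]
and the penalized data
\[
\begin{aligned}
f_R&=f+\frac{\mu_{2R}(t)}{R}\,U_1(t,x),&\qquad \varphi_R(z)&=\varphi(z)+U_1(0,\varphi(z)),\\
g_R&=g-\frac{\mu_{2R}(t)}{R}\,U_2(t,y),&\qquad \psi_R(z)&=\psi(z)+U_2(T,\psi(z)).
\end{aligned}
\]
We check the hypotheses of Lemma \ref{tube} for $f_R,\varphi_R$. Those for $g_R,\psi_R$ are symmetric.

Let $z\in Q(t)$. If $\ell$ is normal to $x^j(t)-K_1$ at $x$, then
\begin{equation}\label{flat}
\ell\cdot\big(J_1(t,x)-x\big)~\le~\ell\cdot\big(x^j(t)-x\big)~=~0.
\end{equation}
Together with \eqref{barrier}, this gives $\ell\cdot f_R\le\ell\cdot\dot x^j$. On the sphere $|x|=2R$ we have $\chi(x)=1$, so
\[
x\cdot f_R~\le~2R\,\mu_{2R}+\frac{\mu_{2R}}{R}\,(2R^2-4R^2)~=~0.
\]
Next, let $z\in\X$ take values in $Q$. Then $\varphi(z)\preceq\varphi(z^j)\preceq x^j(0)$, so $\xi\doteq\varphi(z)$ lies in $L_1(0)$. The point $\varphi_R(z)$ is a convex combination of $\xi$ and $J_1(0,\xi)$, and it equals $J_1(0,\xi)$ if $|\xi|\ge2R$. Hence it belongs to $Q_1(0)$.

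The penalized problem therefore has a solution $z$ with values in $Q$, which gives (i). Since $U_i(t,v)\in K_i$ on $L_i(t)$, we have $z\in\Sup$. Properties (ii) and (iii) hold because $U_i(t,v)=0$ for $|v|\le R$.
\finish

We can now state and prove the main theorem.

\begin{theorem}\label{main}
Let $K_1,K_2$ be proper cones and assume {\bf (A)} and {\bf (M)}. Suppose that there is $z^0\in\Sup$ such that, for each $t\in[0,T]$,
\begin{equation}\label{lower}
\text{the set }~\{z(t):~z\in\Sup,~z\preceq z^0\}~\text{ is bounded below.}
\end{equation}
\begin{itemize}
\item[(i)] The problem \eqref{ode}--\eqref{bc} has a solution $z^*\preceq z^0$ such that no other supersolution lies below $z^*$.
\item[(ii)] If $K_1,K_2$ are polyhedral, then $z^*\preceq z$ for every $z\in\Sup$. In particular, $z^*$ is the pointwise infimum of $\Sup$ and is the minimal solution.
\end{itemize}
If $|f|,|g|\le\mu(t)(1+|z|)$ with $\mu\in L^1(0,T)$, it suffices to assume \eqref{lower} at one time.
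\end{theorem}

\n{\bf Proof.} Put $\Sup_0=\{z\in\Sup:z\preceq z^0\}$. The set in \eqref{lower} lies in an order interval, so it is bounded in norm.

\medskip
\n{\bf 1.} Let $z_n\in\Sup_0$ satisfy \eqref{ode} at a.e.\ time where $|z_n(t)|\le n$. We claim that $\sup_n\|z_n\|<\infty$.

Otherwise, along a subsequence, $|z_n(t_n)|\to\infty$ and $t_n\to\tau$. By \eqref{lower}, $|z_n(\tau)|\le M$ for some $M$. Let $s_n$ be the time between $\tau$ and $t_n$, nearest to $\tau$, at which $|z_n|=M+1$. For large $n$ the equations hold between $\tau$ and $s_n$. This leads to the contradiction
\[
1~\le~|z_n(s_n)-z_n(\tau)|~\le~\Big|\int_\tau^{s_n}\mu_{M+1}(t)\,dt\Big|~\to~0.
\]
Suppose instead that $f,g$ have linear growth and that \eqref{lower} holds at one time $\tau$, so that $|z_n(\tau)|\le M$. On the largest interval containing $\tau$ where $|z_n|\le n$, Gronwall's inequality gives $1+|z_n|\le(1+M)\exp\|\mu\|_{L^1}$. For large $n$ that interval is therefore $[0,T]$, and the claim again follows. Hypothesis \eqref{lower} is not used after this step.

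\medskip
\n{\bf 2.} Every $\tilde z\in\Sup_0$ lies above a solution. Indeed, apply Lemma \ref{meet} with $z^1=z^2=\tilde z$ and $R=n$ large. By Step 1, the resulting supersolutions $z_n\preceq\tilde z$ satisfy $-Me\preceq z_n\preceq Me$ for some $M$. Since $\varphi,\psi$ are nondecreasing, the sequences $\varphi(z_n)$ and $\psi(z_n)$ are bounded. By parts (ii) and (iii) of the lemma, $z_n$ is a solution for large $n$.

\medskip
\n{\bf 3.} By Step 1, every sequence of solutions in $\Sup_0$ is bounded. By (A) it is equicontinuous, and its uniform limits are solutions in $\Sup_0$. So these solutions form a nonempty compact subset of $\X$. Choose $p$ in the interior of $K_1^*\times K_2^*$, and let $z^*$ minimize $\int_0^Tp\cdot z\,dt$ on this set.

If $\tilde z\in\Sup$ and $\tilde z\preceq z^*$, Step 2 gives a solution $z\preceq\tilde z\preceq z^*$. The choice of $z^*$ forces $z=z^*$, and so $\tilde z=z^*$. This proves (i).

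\medskip
\n{\bf 4.} Let the cones be polyhedral and let $z\in\Sup$. Lemma \ref{meet} provides a supersolution below both $z^*$ and $z$. By (i) it equals $z^*$. Hence $z^*\preceq z$.
\finish

\begin{remark}
Condition \eqref{lower} is necessary for $\Sup$ to have a least element. Without a growth condition it cannot be dropped even at one time. Consider the scalar equations
\[
\dot x=x^3,\qquad \dot y=0,\qquad x(0)=-1,\qquad y(1/2)=0,
\]
on $[0,1/2]$. The zero function is a supersolution. For $t<1/2$, all supersolutions obey the integrable bounds $x(t)\ge-(1-2t)^{-1/2}$ and $y(t)\ge0$. Yet there is no solution on $[0,1/2]$.
\end{remark}

\begin{remark}
A polyhedral order cannot always be exchanged for a lattice order. Let $\Theta$ be a rotation of $\R^3$ through a right angle. The system $\dot x=y$, $\dot y=-\Theta x$ is quasi-monotone for a cone over a square. For any pair of cones, {\bf (M)} forces $\Theta K_1\subset K_2\subset K_1$, and these cones are equal because $\Theta^4=I$. If they had three extreme rays, $\Theta^6$ would fix each ray. This is impossible, since $\Theta^6=\Theta^2$ has the eigenvalue $-1$.
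\end{remark}

For other cones, conclusion (ii) survives if the lower bound is stable. Given $0\le m\in L^1(0,T)$, let $(P_m)$ be the problem with the lowered data
\[
f-m(t)e_1,\qquad g+m(t)e_2,\qquad \varphi-\|m\|_{L^1}e_1,\qquad \psi-\|m\|_{L^1}e_2.
\]
It inherits (A) and (M). Its set of supersolutions $\Sup_m$ contains $\Sup$, and its solutions are subsolutions of \eqref{ode}--\eqref{bc}.

\begin{theorem}\label{robust}
Assume {\bf (A)}, {\bf (M)}, $\Sup\ne\emptyset$, and one of the following conditions.
\begin{itemize}
\item[(i)] For every $m$, the family $\Sup_m$ is bounded below at each time.
\item[(ii)] Each $K_i$ is polyhedral or is the cone of positive semidefinite matrices of some size. The maps $f,g$ are continuous, with $|f|,|g|\le C_0(1+|z|)$. For some constant $\ve>0$, the family $\Sup_\ve$ is bounded below at each time.
\end{itemize}
Then $\Sup$ has a least element, which is the minimal solution of \eqref{ode}--\eqref{bc}.
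\end{theorem}

\n{\bf Proof. 1.} Theorem \ref{main}(i) applies. As in Step 4 of its proof, we only need a supersolution below two given $z^1,z^2\in\Sup$.

Suppose that we have $\tilde z\in\Sup_m$ with $\tilde z\preceq z^j-\delta_0e$ for $j=1,2$ and some $\delta_0>0$, where $m\equiv\ve$ in case (ii). Theorem \ref{main}(i), applied to $(P_m)$, gives a subsolution $\underline z\preceq\tilde z$ of the original problem. Take
\[
Q_1(t)=(\underline x(t)+K_1)\cap(x^1(t)-K_1)\cap(x^2(t)-K_1),
\]
and define $Q_2$ likewise. These sets are uniformly bounded and have nonempty interior. By \eqref{barrier}, its counterpart for subsolutions, and the monotonicity of $\varphi,\psi$, Lemma \ref{tube} gives a solution below $z^1$ and $z^2$.

It remains to find $\tilde z$. In case (i), take the constant function $-Me$ with $M$ large. It belongs to $\Sup_m$ when $m$ is the sum of $\mu_{M|e|}$ and a large constant.

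\medskip
\n{\bf 2.} In case (ii) we repeat the construction of Lemma \ref{meet} for $(P_{\ve/2})$. For $R\ge1$ we may take $\mu_{2R}=C_1R$, with $C_1$ independent of $R$. A polyhedral cone is handled as before. Suppose that $K_1$, say, is semidefinite, with the Frobenius norm on matrices. Put $M=\max_j\|z^j\|+\ve T|e|$, and for $r>M$ define
\[
J_1(v)~\doteq~r^2(rI-v)^{-1}-rI~=~v+v^2(rI-v)^{-1},\qquad v\preceq MI,
\]
extended continuously to all symmetric matrices. On $\{v\preceq MI\}$ this map is bounded and satisfies $J_1(v)\succeq v$. It is nondecreasing there, since inversion reverses the order of positive definite matrices. Fix $0<\delta\le\min\{\ve/(2C_1),\ve T/2\}$. For $r$ large,
\begin{equation}\label{approx}
v\preceq a,\quad |a|\le M\qquad\Longrightarrow\qquad J_1(v)~\preceq~a+\frac{M^2}{r-M}\,I~\preceq~a+\delta e_1.
\end{equation}
Now choose $R\ge1$ so large that $|J_i|\le R$ on $L_i(t)$ and all the sets $L_i(t)\cap\{|v|\le2R\}$ have nonempty interior.

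Two verifications in Lemma \ref{meet} change. First, the bound in \eqref{flat} becomes $\delta\,\ell\cdot e_1$. The resulting error $C_1\delta\,\ell\cdot e_1$ is absorbed by the term $-\frac\ve2e_1$ in the lowered field. Second, the lowered boundary value satisfies $\xi\preceq x^j(0)-\frac{\ve T}2e_1$, so \eqref{approx} still gives $J_1(\xi)\in L_1(0)$.

We obtain $z\in\Sup_{\ve/2}$ with $z\preceq z^1,z^2$. By the local uniform continuity of $f,g$ and the monotonicity of $\varphi,\psi$, the function $\tilde z=z-\delta_0e$ lies in $\Sup_\ve$ for small $\delta_0>0$.
\finish

As an illustration, \cite[Corollary 2.8]{BNR} extends to every proper cone and to coupled terminal conditions.

\begin{corollary}[Hamiltonian system]
Let $K\subset\R^d$ be a proper cone, and order $x$ by $K$ and $y$ by $K^*$. Let $H(x,y)$ be twice continuously differentiable with bounded gradient. Assume that, at every point and for all $k,k'\in K$ and $\ell,\ell'\in K^*$,
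\[
D^2_{xx}H(k,k')\ge0,\qquad D^2_{yy}H(\ell,\ell')\ge0,\qquad D^2_{xy}H(k,\ell)\ge0~\text{ if }k\cdot\ell=0.
\]
If $\Psi$ is continuous and nondecreasing, then for every $\bar x$ the problem
\[
\dot x=D_yH(x,y),\qquad \dot y=-D_xH(x,y),\qquad x(0)=\bar x,\qquad y(T)=\Psi(x(T))
\]
has a minimal solution.
\end{corollary}

\n{\bf Proof.} Integrating the sign conditions along the segment from $z$ to $\tilde z$ gives (M). Let $c$ bound $|D_xH|$ and $|D_yH|$. Then $x=\bar x+cte_1$, $y=\Psi(x(T))+c(T-t)e_2$ is a supersolution. Every $z\in\Sup_m$ satisfies $\dot x\succeq-(c+m)e_1$ and $\dot y\preceq(c+m)e_2$. This gives a uniform lower bound for $x$, hence for $y(T)$, and hence for $y$. Apply Theorem \ref{robust}(i).
\finish

\section{Counterexamples for non-polyhedral cones}

In this section $K\subset\R^N$ is a proper cone, and $e$ denotes an interior point of $K$ normalized as in \eqref{unit}.

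A {\it face} is a convex subcone $F$ such that $k,k'\in K$ and $k+k'\in F$ imply $k,k'\in F$. It is {\it exposed} if $F=K\cap\ell^\perp$ for some $\ell\in K^*$, and it is a {\it facet} if its dimension is $N-1$. The cone is {\it facially exposed} if all its faces are exposed. We work under the following hypothesis.

\begin{itemize}
\item[{\bf (N).}] $K$ is not polyhedral, and either $K$ is facially exposed or it has finitely many facets (possibly none).
\end{itemize}

For $k\in K$, the cone of feasible directions at $k$ is
\[
\Gamma(k)~\doteq~K+\R k~=~\bigcup_{s>0}s(K-k).
\]
If $\Gamma(k)$ is polyhedral, it coincides with $K$ near $k$. Indeed, it is then generated by finitely many vectors of $K-k$, and its small elements are convex combinations of these vectors and $0$. This observation applies to any convex cone. The next lemma adapts the classical characterizations of polyhedral cones by closedness properties, due to Mirkil \cite{Mi} and Klee \cite{Kl}.

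\begin{lemma}\label{geom}
Assume {\bf (N)}. There exist $k_0\in\partial K$ and $a\in\overline{\Gamma(k_0)}$ such that, if $F$ is the smallest face containing $k_0$,
\begin{itemize}
\item[(i)] $\Gamma(k_0+k)$ is polyhedral for all $k\in K\setminus F$;
\item[(ii)] neither $a$ nor $-a$ belongs to $\Gamma(k_0)=K+{\rm span}\,F$.
\end{itemize}
\end{lemma}

\n{\bf Proof. 1.} We first find $k_0$ such that $F$ is exposed, (i) holds, and $\Gamma(k_0)$ is not polyhedral. The last property implies $k_0\in\partial K$.

If $K$ is facially exposed, consider the points where $\Gamma$ is not polyhedral. The origin is one of them. Choose such a point $k_0$ with $\dim F$ maximal. For $k\in K\setminus F$, the smallest face containing $k_0+k$ has larger dimension, and (i) follows.

If $K$ has finitely many facets, they cannot cover $\partial K$. Otherwise $K$ would be the intersection of the corresponding half-spaces. So some maximal proper face $F$ is not a facet. Take $k_0$ in its relative interior. By maximality, $F$ is exposed and $\Gamma(k_0+k)=\R^N$ for $k\in K\setminus F$. If $\Gamma(k_0)$ were polyhedral, $K$ would agree with a polyhedron near $k_0$. Then $k_0$, and hence $F$, would lie in a facet, contrary to the choice of $F$.

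\medskip
\n{\bf 2.} Write $\Gamma_0=\Gamma(k_0)$ and $F=K\cap\ell^\perp$ with $\ell\in K^*$. Then $\ell\ge0$ on $\Gamma_0$, and $\Gamma_0\cap\ell^\perp={\rm span}\,F$. Suppose that $\Gamma_0$ is closed. In that case
\[
\Delta~\doteq~\{v\in\Gamma_0\cap F^\perp:~\ell\cdot v=1\}
\]
is compact, and $\Gamma_0={\rm span}\,F+\R_+\Delta$. Each $v\in\Delta$ has the form $k+sk_0$ with $k\in K\setminus F$, so $\Gamma_0+\R v=\Gamma(k_0+k)$ is polyhedral. Hence $\Delta$ agrees with a polyhedron near each of its points. By compactness it has finitely many extreme points. This makes $\Gamma_0$ polyhedral, a contradiction.

We may thus choose $a\in\overline{\Gamma_0}\setminus\Gamma_0$. If $-a\in\Gamma_0$, then $\ell\cdot a=0$, and so $a\in{\rm span}\,F\subset\Gamma_0$. This proves (ii).
\finish

The core of the counterexample is the following finite-dimensional construction.

\begin{lemma}\label{map}
Assume {\bf (N)}. There is a continuous nondecreasing map $\Phi:\R^N\to\R^N$, with at most linear growth, such that the set
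\[
\Sigma~\doteq~\{w:~\Phi(w)\preceq w\}
\]
is bounded and contains two points which have no common lower bound in $\Sigma$.
\end{lemma}

\n{\bf Proof.} Take $k_0,F,a$ from Lemma \ref{geom}. The two points will be $0$ and $a$. We shall set
\begin{equation}\label{Phi}
\Phi(w)~\doteq~w+W(w)+V(w)-k_0,
\end{equation}
where $W$ and $V$ take values in $K$. The term $W$ removes the common lower bounds of $0$ and $a$ from $\Sigma$, and the term $V$ makes $\Sigma$ bounded.

The function $\rho(w)\doteq\min\{s\in\R:w\preceq se\}$ is nondecreasing and $1$-Lipschitz, and $\rho(w)\le0$ exactly when $w\preceq0$. In particular $\rho(a)>0$. Fix $p$ in the interior of $K^*$, and put
\[
L=(-K)\cap(a-K),\qquad D=(-K)\cup(a-K),\qquad D_n=\{w\in D:~p\cdot w\ge-n\}.
\]
The sets $D_n$ are compact. For $w\in L$, the vectors $-w$ and $a-w$ lie in $K$ and differ by $a$. By Lemma \ref{geom}(ii), neither lies in $F$. Since $F$ is a face,
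\begin{equation}\label{offF}
sa-w~\in~K\setminus F\qquad\text{for all }w\in L,\ s\in[0,1].
\end{equation}

\n{\bf 1.} Fix $n\ge1$ and consider the compact set
\[
Z~=~\{k_0+sa-w:~w\in L\cap D_n,~s\in[0,1]\}.
\]
For $u\in Z$, the cone $\Gamma(u)$ is polyhedral by \eqref{offF} and Lemma \ref{geom}(i). It agrees with $K$ near $u$. It is closed and contains $\Gamma(k_0)$, so it contains $a$. By a finite covering, there are an open set $\mathcal U\supset Z$ and a finite, possibly empty, family $\ell_i\in K^*$ with $\ell_i\cdot e=1$ and $\ell_i\cdot a\ge0$, such that
\begin{equation}\label{local}
u\in\mathcal U,\quad \ell_i\cdot u\ge0\text{ for all }i\qquad\Longrightarrow\qquad u\in K.
\end{equation}
Choose $\eta>0$ smaller than $\rho(a)$ and than every nonzero $\ell_i\cdot a$. By compactness we may also require
\begin{equation}\label{inU}
k_0+sa-w\in\mathcal U\qquad\text{if }~s\in[0,1+\eta],\ w\in D_n,\ w\preceq a,\ \rho(w)\le\eta.
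\end{equation}
Define
\[
\beta(w)~\doteq~\min\{1,\rho(w)_+/\eta\},\qquad G(w)~\doteq~k_0+\beta(w)a-w.
\]
We claim that, for $w\in D_n$,
\begin{equation}\label{G}
G(w)\in K,\qquad\text{and}\qquad G(w)+\eta a\in K~\text{ if }~0<\rho(w)<\eta.
\end{equation}
If $\rho(w)\le0$, then $G(w)=k_0-w\in K$. Otherwise $w\preceq a$, and for $\rho(w)\ge\eta$ we get $G(w)=k_0+a-w\in K$. Now let $0<\rho(w)<\eta$. If $\ell_i\cdot a=0$, then $\ell_i\cdot(\beta a-w)=\ell_i\cdot(a-w)\ge0$. If $\ell_i\cdot a>0$, then $\beta\,\ell_i\cdot a\ge\rho(w)\ge\ell_i\cdot w$. So every $\ell_i$ is nonnegative on both vectors in \eqref{G}, and the claim follows from \eqref{local} and \eqref{inU}.

\medskip
\n{\bf 2.} Still with $n$ fixed, define on $D$
\[
q(w)=(p\cdot w+n)_+,\qquad \theta(w)=q(w)\exp(\beta(w)/\eta),\qquad W_n(w)=\theta(w)G(w).
\]
The map $W_n$ is continuous, vanishes outside $D_n$, and takes values in $K$. Let $w'\in D$ and $k=w'-w\in K$. The segment $s\mapsto w+sk$, $0\le s\le1$, lies in $D$. Along it, $q$ and $\beta$ are Lipschitz and nondecreasing. For a.e.\ $s$,
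\begin{equation}\label{deriv}
\frac{dW_n}{ds}+\theta k~=~\exp(\beta/\eta)\,\frac{dq}{ds}\,G+\frac\theta\eta\,\frac{d\beta}{ds}\,(G+\eta a).
\end{equation}
Both coefficients on the right are nonnegative and vanish outside $D_n$. The second also vanishes unless $0<\rho<\eta$. By \eqref{G}, the right side belongs to $K$.

Choose $\Lambda_n\ge1$ so that $\theta\le\Lambda_n$ and $|W_n|\le\Lambda_n$ on $D$, and $|dW_n/ds|\le\Lambda_n|k|$ along all such segments. The series
\[
W_0~\doteq~\sum_{n\ge1}\frac{W_n}{2^{n+1}\Lambda_n}
\]
defines a bounded continuous map $D\to K$. Integrating along segments, we obtain for $w\preceq w'\in D$
\begin{equation}\label{W0}
W_0(w')-W_0(w)~\succeq~-\tfrac12(w'-w),\qquad |W_0(w')-W_0(w)|~\le~|w'-w|.
\end{equation}
For every $n$ we have $G(0)=G(a)=k_0$, and $G(w)=k_0-w$ on $L$. Therefore
\begin{equation}\label{values}
W_0(0),\,W_0(a)~\preceq~k_0,\qquad W_0(w)=\gamma(w)(k_0-w)~\text{ with }\gamma(w)>0~\text{ for }w\in L.
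\end{equation}

\n{\bf 3.} We extend $W_0$ to $\R^N$. The function $d(w)=\big(\min\{\rho(w),\rho(w-a)\}\big)_+$ is nondecreasing and vanishes exactly on $D$. Moreover $w-d(w)e\in D$. Put
\[
W(w)~\doteq~W_0\big(w-d(w)e\big)+|e|\,d(w)\,e~\in~K.
\]
If $w\preceq w'$, the point $u=w-d(w')e$ lies below both $w'-d(w')e$ and $w-d(w)e$. By \eqref{W0} and \eqref{unit},
\[
\begin{aligned}
W_0\big(w'-d(w')e\big)-W_0(u)&~\succeq~-\tfrac12(w'-w),\\
W_0(u)-W_0\big(w-d(w)e\big)&~\succeq~-|e|\big(d(w')-d(w)\big)e.
\end{aligned}
\]
Adding these inequalities shows that $w\mapsto\frac12w+W(w)$ is nondecreasing.

The closed set $E\doteq\{w:W(w)\preceq k_0\}$ contains $0$ and $a$. Outside $D$ the vector $W(w)$ is interior to $K$, so it cannot lie below the boundary point $k_0$. If $w\in E\cap L$, then \eqref{values} gives $0\preceq-\gamma(w)w\preceq k_0$. This implies $-w\in F$, contrary to \eqref{offF}. Hence
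\begin{equation}\label{E}
\{0,a\}~\subset~E~\subset~D\setminus L.
\end{equation}

\n{\bf 4.} By \eqref{E}, the function $h(w)=\max\{\rho(w),\rho(w-a)\}$ is positive on each compact set $E\cap D_n$. Choose numbers $s_n>0$ decreasing strictly to $0$, with $h\ge s_n$ on $E\cap D_n$. Let $\omega:\R\to[0,\frac14]$ be continuous and nondecreasing, with $\omega(0)=0$ and $\omega(s_n)=1/(4\sqrt n)$. Define
\[
Y(w)~\doteq~\rho(w)_+\,e-w~\in~K,\qquad
V(w)~\doteq~\omega(\rho(w))\,Y(w-a)+\omega(\rho(w-a))\,Y(w).
\]
Then $V(0)=V(a)=0$. For $w\preceq w'$ we have $Y(w')-Y(w)\succeq-(w'-w)$. With primes denoting values at $w'$, the increment of each term of $V$ therefore satisfies
\[
(\omega'-\omega)Y'+\omega\,(Y'-Y)~\succeq~-\tfrac14(w'-w).
\]
So $w\mapsto\frac12w+V(w)$ is nondecreasing. Consequently the map \eqref{Phi} is nondecreasing. It is also continuous, with at most linear growth.

We have $\Sigma=\{W+V\preceq k_0\}\subset E$. By \eqref{E}, $\Sigma$ contains $0$ and $a$ and does not meet $L$. Finally, on $D\setminus L$ the vector $V(w)$ equals either $\omega(h(w))(a-w)$ or $-\omega(h(w))w$. If $w\in\Sigma$ and $n-1<-p\cdot w\le n$ with $n\ge1+|p\cdot a|$, it follows that
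\[
p\cdot k_0~\ge~p\cdot V(w)~\ge~\frac{n-1-|p\cdot a|}{4\sqrt n}.
\]
This bounds $n$. Thus $\Sigma$ lies in one of the compact sets $D_n$.
\finish

\begin{theorem}\label{counter}
Let $K_1=K_2=K$ satisfy {\bf (N)}. There are continuous $f,g$ with at most linear growth, satisfying {\bf (M)}, such that the system \eqref{ode} with $x(0)=y(T)=0$ has the following properties. Its supersolutions form a nonempty family which is uniformly bounded below, and it has no minimal solution.
\end{theorem}

\n{\bf Proof. 1.} With $\Phi$ as in Lemma \ref{map} and $T=2$, consider
\begin{equation}\label{ex}
\begin{cases}
\dot x~=~2(1-t)_+\,y,\\[1mm]
\dot y~=~-2(t-1)_+\,\Phi(x),
\end{cases}
\qquad x(0)=0,\qquad y(2)=0.
\end{equation}
Conditions (A) and (M) hold. Put
\[
\alpha_1(t)=\int_0^t2(1-s)_+\,ds,\qquad \alpha_2(t)=\int_t^22(s-1)_+\,ds,
\]
so that $\alpha_1=1$ on $[1,2]$ and $\alpha_2=1$ on $[0,1]$. For each $w\in\Sigma$, the function $z_w\doteq(\alpha_1w,\alpha_2w)$ is a supersolution.

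Conversely, let $z\in\Sup$. Then $y(t)\succeq y(1)$ on $[0,1]$ and $x(t)\succeq x(1)$ on $[1,2]$. Integrating the differential inequalities gives
\begin{equation}\label{lb}
x(t)~\succeq~\alpha_1(t)\,y(1),\qquad y(t)~\succeq~\alpha_2(t)\,\Phi(x(1))\qquad\text{for all }t.
\end{equation}
In particular $x(1)\succeq y(1)\succeq\Phi(x(1))$, so $x(1)\in\Sigma$. Since $\Phi(\Sigma)$ is bounded, \eqref{lb} is a uniform lower bound for $\Sup$.

\medskip
\n{\bf 2.} By Theorem \ref{main}(i), each $z_w$ with $w\in\Sigma$ lies above a solution. A minimal solution $z^*$ would therefore satisfy $x^*(1)\preceq w$ for every $w\in\Sigma$. As $x^*(1)\in\Sigma$, this contradicts Lemma \ref{map}.
\finish

The theorem applies to the Lorentz cone in every dimension $N\ge3$ and to semidefinite matrices of every size at least two. In particular, one cannot take $\ve=0$ in Theorem \ref{robust}(ii).

\begin{corollary}\label{iff}
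Let $K_1=K_2=K$ be a proper cone which is facially exposed or semialgebraic. The following are equivalent.
\begin{itemize}
\item[(i)] $K$ is polyhedral.
\item[(ii)] Every problem \eqref{ode}--\eqref{bc} satisfying {\bf (A)} and {\bf (M)}, for which $\Sup$ is nonempty and uniformly bounded below, has a minimal solution.
\end{itemize}
\end{corollary}

\n{\bf Proof.} The boundary of a semialgebraic cone lies in the zero set of a nonzero polynomial. Distinct facets give distinct linear factors of this polynomial, so there are finitely many facets. Now apply Theorems \ref{main} and \ref{counter}.
\finish

\begin{remark}
We do not know whether Corollary \ref{iff} extends to all cones having both a non-exposed face and infinitely many facets. However, the norm bound in Lemma \ref{meet} for two distinct supersolutions fails for every non-polyhedral proper cone. Such a cone has distinct extreme unit vectors $k,k'$ with $b=k'-k$ arbitrarily small, and $\pm b\notin K$. Consider \eqref{ex} with
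\[
\Phi(w)~=~-k+\frac{\rho(w-b)_+}{\rho(-b)}\,k+\frac{\rho(w)_+}{\rho(b)}\,k'.
\]
Both $0$ and $b$ are fixed points, so $z_0$ and $z_b$ are supersolutions of norm at most $|b|$. Any supersolution below both satisfies $0\preceq x(1)+k\preceq k,k'$. By extremality $x(1)=-k$, so its norm is at least $1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Au} J.-P. Aubin, {\it Viability Theory}, Birkh\"auser, Boston, 1991.

\bibitem{BS} D. C. Biles and E. Schechter, Solvability of a finite or infinite system of discontinuous quasimonotone differential equations, {\it Proc. Amer. Math. Soc.} {\bf 128} (2000), 3349--3360.

\bibitem{BNR} L. Bociu, K. T. Nguyen and M. Roy, Two-point boundary value problems for quasi-monotone dynamical systems, arXiv:2508.01305 (2025).

\bibitem{BNS} A. D. Burbanks, R. D. Nussbaum and C. T. Sparrow, Extension of order-preserving maps on a cone, {\it Proc. Roy. Soc. Edinburgh Sect. A} {\bf 133} (2003), 35--59.

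\bibitem{C} J. \'A. Cid, On extending existence theory from scalar ordinary differential equations to infinite quasimonotone systems of functional equations, {\it Proc. Amer. Math. Soc.} {\bf 133} (2005), 2661--2670.

\bibitem{DFFN} J. Dianetti, G. Ferrari, M. Fischer and M. Nendel, Submodular mean field games: existence and approximation of solutions, arXiv:1907.10968 (2019).

\bibitem{HL1} G. Herzog and R. Lemmert, Positive solutions of systems of boundary value problems, {\it Extracta Math.} {\bf 18} (2003), 23--32.

\bibitem{HL2} G. Herzog and R. Lemmert, On BVPs in $l^\infty(A)$, {\it Extracta Math.} {\bf 20} (2005), 13--23.

\bibitem{Ka} R. V. Kadison, Order properties of bounded self-adjoint operators, {\it Proc. Amer. Math. Soc.} {\bf 2} (1951), 505--510.

\bibitem{Kl} V. Klee, Some characterizations of convex polyhedra, {\it Acta Math.} {\bf 102} (1959), 79--107.

\bibitem{LS} P.-L. Lions and B. Seeger, Linear and nonlinear transport equations with coordinate-wise increasing velocity fields, arXiv:2307.05819 (2023).

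\bibitem{Mi} H. Mirkil, New characterizations of polyhedral cones, {\it Canad. J. Math.} {\bf 9} (1957), 1--4.

\bibitem{R} R. T. Rockafellar, {\it Convex Analysis}, Princeton University Press, 1970.

\bibitem{St} N. Stott, Maximal lower bounds in the L\"owner order, arXiv:1612.05664 (2016).

\bibitem{V} P. Volkmann, Gew\"ohnliche Differentialungleichungen mit quasimonoton wachsenden Funktionen in topologischen Vektorr\"aumen, {\it Math. Z.} {\bf 127} (1972), 157--164.

\end{thebibliography}

\end{document}
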